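\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{When Congestion Creates Its Own Incentives:\\ Route Recommendations with Price of Anarchy\\ Arbitrarily Close to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A navigation platform learns road conditions from the same selfish users who congest the roads. For a network with one safe path and $N$ risky paths, Li and Duan proposed selective information disclosure (SID) and stated that its price of anarchy (PoA) is at most $1/(1-\rho/2)$, where $\rho$ is the discount factor. We give a payment-free mechanism with PoA at most $1+\varepsilon$, for every $\varepsilon>0$, $\rho$ and $N$, provided that unused paths eventually clear. Its recommendations are obeyed under the long-run belief assumed for SID, and also by every user who is sufficiently unsure of his position in the arrival order. Neither the $\varepsilon$ nor the clearing condition can be dropped. We also show that the bound stated for SID fails: its PoA is infinite, and every stationary mechanism has PoA at least $1+\rho$. Finally, when road conditions are independent over time, we additionally keep the long-run average cost within a factor arbitrarily close to $2$ of its optimum, and $2$ is the best possible factor. This last guarantee holds with full obedience for two paths and with ex ante obedience for more.
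\end{abstract}

\section{Introduction}
Drivers who minimize their own delay ignore the delay they cause, and the price of anarchy (PoA) measures the resulting loss \cite{KP,RT}. A planner who cannot charge tolls may still influence them through what it tells them \cite{VFH,CCMG}. A crowdsourcing platform has a harder task, because it learns about a road only by sending someone along it, and that trip adds congestion.

Li and Duan \cite{LD23} modelled this feedback with users who arrive one at a time. Their main theorem states that selective information disclosure (SID) has PoA at most $1/(1-\rho/2)$ for the $\rho$-discounted social cost, when users believe that the platform has been running for a long time. The journal version \cite{LD25} adds random arrivals and chains of networks, and states the same bound when a user arrives in every slot. We know of no better bound for this model. The bound $5/4$ in \cite{LD24} concerns many simultaneous arrivals, and \cite{LD25} notes that its mechanism does not apply to single arrivals. For a related queueing model, \cite{LDS} uses side payments to obtain a bound of $2$.

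Another line of work persuades users to explore by pooling costly recommendations with beneficial ones \cite{KMP,MSS}. Uncertainty about the arrival order is known to help \cite{KMP,LCD,BBLT}. In particular, Ramalingam, Bastani and Roth \cite{RBR} turn regret bounds on time intervals into approximate obedience for dispersed arrival beliefs, assuming that each action has a chance of being best by a positive margin. We borrow both the pooling idea and this treatment of beliefs. In these works a user's action does not change the underlying quality of the options. Iyer, Xu and Zu \cite{IXZ} do let actions drive the state, and study long-run average persuasion under the beliefs that the mechanism itself induces.

We ask how close recommendations alone can come to the social optimum in the model of \cite{LD23}. The obstacle is that the optimal policy itself need not be obeyed, even under the long-run belief. Users sent to one path may lose on average while those sent to another collect the gain. Our contributions are as follows.
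\begin{itemize}
\item \emph{Limits of stationary disclosure:} After setting up the problem in Sections~\ref{s:model} and~\ref{s:form}, we show in Section~\ref{s:limits} that SID has infinite PoA for every $\rho\in(0,1)$. Every mechanism that depends only on the current state has PoA at least $1+\rho$, which exceeds $1/(1-\rho/2)$.
\item \emph{A mechanism with PoA at most $1+\varepsilon$:} In Section~\ref{s:mech} we prove that congestion always lets the platform make every recommendation strictly better than every deviation at once. Our mechanism follows the optimal policy first and uses this margin afterwards. If users are unsure of their position over about $H$ slots, they strictly prefer to obey and the loss is exponentially small in $H$ (Theorem~\ref{t:main}). In general no faster order of decay is possible.
\item \emph{A tight factor $2$ in the long run:} Discounted cost says little about late users. For conditions that are independent over time, we combine the above efficiency with a long-run average cost of at most twice the optimum, up to $\varepsilon$ (Theorem~\ref{t:long}). No mechanism achieves a smaller factor. For $N\ge2$ this result uses ex ante obedience.
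\end{itemize}

\section{System Model}\label{s:model}
We use the model of \cite{LD23}. We describe its congestion dynamics first and its learning process second.

\subsection{Dynamic Congestion Model}
There is a safe path $0$ and there are risky paths $1,\dots,N$. In each slot $t=0,1,\dots$ a new user takes a path $\pi(t)$. Latencies evolve by
\[
\ell_i(t+1)=\alpha_i(t)\ell_i(t)+\Delta\,\one\{\pi(t)=i\},\qquad \Delta>0 .
\]
On the safe path $\alpha_0(t)=\alpha$. On each risky path $\alpha_i(t)\in\{\alpha_L,\alpha_H\}$ follows an independent hidden Markov chain with self-transition probabilities $q_{LL}$ and $q_{HH}$. Here $0\le\alpha_L<\alpha<1\le\alpha_H$. We put $r=q_{LL}+q_{HH}-1$ and assume $|r|<1$, so that the chain converges. Define
\[
\bar x=\frac{1-q_{LL}}{1-r},\qquad a(x)=\alpha_L+(\alpha_H-\alpha_L)x,\qquad \bar\alpha=a(\bar x).
\]
The network is \emph{stable} if $\bar\alpha<1$ and \emph{memoryless} if $r=0$. The proof of the main theorem of \cite{LD23} assumes $\bar\alpha\le1$. We treat the boundary case $\bar\alpha=1$ in Proposition~\ref{p:boundary}.

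\subsection{Crowdsourcing Model for Learning}
A user on a risky path reports a hazard with probability $p_H$ in state $\alpha_H$, and with probability $p_L<p_H$ in state $\alpha_L$. Let $x_i(t)$ be the platform's belief that $\alpha_i(t)=\alpha_H$. Let $x_i'(t)$ be its Bayesian posterior after slot $t$, so $x'_i(t)=x_i(t)$ if path $i$ is unused. Beliefs and expected latencies are updated by
\begin{equation}\label{e:dyn}
x_i(t+1)=\bar x+r\,(x_i'(t)-\bar x),\qquad
L_i(t+1)=a(x_i'(t))L_i(t)+\Delta\,\one\{\pi(t)=i\},
\end{equation}
and $L_0=\ell_0$. As in \cite{LD23}, this recursion defines the costs: user $t$ pays $L_{\pi(t)}(t)$. The state is $s(t)=(\mathbf L(t),\mathbf x(t))$. An \emph{instance} consists of the parameters and an initial state with $\mathbf L(0)\ge0$.

Put $a_0(t)=\alpha$ and $a_i(t)=a(x_i(t))$ for $i\ge1$. Since posteriors average to the prior,
\begin{equation}\label{e:mean}
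\E[L_i(t+1)\mid \text{history},\pi(t)]=a_i(t)L_i(t)+\Delta\,\one\{\pi(t)=i\}.
\end{equation}
Under any routing we also have $L_0(t)\le U:=\max\{L_0(0),\Delta/(1-\alpha)\}$.

\section{Problem Formulations for Policies and Mechanisms}\label{s:form}

\subsection{Myopic and Socially Optimal Policies}
A \emph{policy} chooses $\pi(t)$ from the history and private randomness. Fix $\rho\in(0,1)$ and write
\[
c(t)=\E L_{\pi(t)}(t),\qquad C_t=\sum_{k\ge0}\rho^kc(t+k),\qquad
\lambda=\limsup_{H\to\infty}\frac1H\sum_{t<H}c(t).
\]
The social cost is $C=C_0$, and $\lambda$ is the long-run average cost. Let $C^*(s)$ be the least social cost from state $s$, let $C^*=C^*(s(0))$, and let $\lambda^*$ be the infimum of $\lambda$ over all policies.

Costs are nonnegative and actions are finite in number, so one stationary policy $\pi^*$ attains $C^*(s)$ from every state \cite{Strauch}. Always taking path $0$ shows that $C^*(s)\le U/(1-\rho)$ at every reachable state. The \emph{myopic} policy takes a path with the smallest $L_i(t)$. This is what a user does when shown $\mathbf L(t)$.

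\subsection{Obedient Mechanisms}
A \emph{mechanism} commits to a policy for each instance and tells each user only his own $\pi(t)$. Users know the instance and the policy. They do not know the history or their position $t$, about which they hold a \emph{belief}, that is, a probability distribution $w$. When earlier users obey, the advantage of recommendation $i$ over deviation $j$ in slot $t$ is
\[
g_{ij}(t)=\E\big[\one\{\pi(t)=i\}\,(L_j(t)-L_i(t))\big].
\]
The mechanism is \emph{obedient for $w$} if $\sum_tw(t)g_{ij}(t)\ge0$ for all $i\ne j$. For a common belief, richer messages achieve nothing more, since messages that lead to the same path can be merged.

The users of \cite{LD23} evaluate a recommendation under the stationary distribution of the system. To avoid assuming that one exists, we call a mechanism \emph{long-run obedient} if
\begin{equation}\label{e:lr}
\liminf_{H\to\infty}\frac1H\sum_{t<H}g_{ij}(t)\ge0\qquad\text{for all }i\ne j .
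\end{equation}
Our lower bounds assume only this. Our mechanism satisfies more, which we express through the \emph{spread} of a belief,
\[
H(w)=\Big(\sum_{t\ge0}\max\{w(t)-w(t+1),0\}\Big)^{-1}.
\]
A unimodal belief has spread $1/\max_tw(t)$, and the uniform belief on any $H$ consecutive slots has spread $H$. Hence obedience for all beliefs of large enough spread implies \eqref{e:lr}.

The PoA of a mechanism is the supremum of $C/C^*$ over stable instances at fixed $\rho$, with $0/0=1$.

\section{PoA Analysis of Stationary Disclosure}\label{s:limits}
We first examine SID, and then bound what any mechanism can do. SID always recommends $\pi^*(t)$. It also discloses $\mathbf L(t)$ whenever $\bar\alpha<\alpha$ and $\pi^*(t)=0$ \cite[Definition~1]{LD23}.

\begin{proposition}\label{p:sid}
For every $\rho\in(0,1)$, both SID and the myopic policy have infinite PoA, already for $N=1$.
\end{proposition}

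In our example the risky path is empty but temporarily slow to drain. The optimum avoids it for one slot. SID reveals that it is empty, so the first user takes it. We use only that a user who sees $\mathbf L(t)$ takes the shorter path, as \cite{LD23} also assumes. The argument given there for $1/(1-\rho/2)$ evaluates one family of instances, and that family is not the worst case.

\begin{proposition}\label{p:lower}
For every $\rho\in(0,1)$ and $\varepsilon>0$ there is a stable memoryless instance with $N=1$ on which every long-run obedient mechanism satisfies
\begin{enumerate}
\item[(a)] $C_t\ge(1+\rho-\varepsilon)\,\E C^*(s(t))>0$ for some $t$;
\item[(b)] $\lambda\ge(2-\varepsilon)\lambda^*$ and $\lambda\ge1/2$;
\item[(c)] $C>C^*$.
\end{enumerate}
Moreover, there is $d>0$ such that for all large $H$, every mechanism that is obedient for the uniform belief on $\{0,\dots,H-1\}$ has $C\ge C^*+d\rho^H$.
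\end{proposition}

Call a mechanism \emph{stationary} if, for given parameters, the law of its recommendation depends only on the current state. Then $C_t$ is the mean of its social cost from $s(t)$. By (a), every long-run obedient stationary mechanism has
\[
\mathrm{PoA}\ge1+\rho>\frac1{1-\rho/2}.
\]
So a better mechanism must use time or history. The next result shows that it also needs stability.

\begin{proposition}\label{p:boundary}
For every $\rho\in(0,1)$ and $\varepsilon>0$ there is an instance with $N=1$ and $\bar\alpha=1$ on which selfish users incur $C\ge(1+\rho-\varepsilon)C^*>0$, whatever they believe and whatever they are told.
\end{proposition}

\section{The Borrow-and-Repay Mechanism}\label{s:mech}
As a benchmark, consider following $\pi^*$ for $T$ slots and the myopic policy afterwards. On every instance this costs at most $C^*+\rho^TU/(1-\rho)$ and satisfies \eqref{e:lr}. But it may satisfy \eqref{e:lr} only because the limit erases the first $T$ slots. On the instance of Proposition~\ref{p:boundary}, no user would accept its recommendation of the risky path.

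To convince actual users, the early losses must be repaid separately for each pair $(i,j)$. Two lemmas show that this is possible in every stable network.

\begin{lemma}\label{l:clear}
In a stable instance there are $K\ge1$ and $\beta\in(0,1)$ with the following properties. If path $i$ is unused in slots $t,\dots,t+k-1$, then $L_i(t+k)\le K\beta^kL_i(t)$. If in those slots it is used only when $L_i\le V$, then
\[
L_i(t+k)\le K\max\{\beta^kL_i(t),\ \alpha_HV+\Delta\}.
\]
\end{lemma}

Let $M=K(\alpha_HU+\Delta)$, and let $\mathcal S$ be the set of states with $L_0\le U$ and all $L_i\le M$. Myopic users pay at most $U$, so Lemma~\ref{l:clear} shows that myopic routing drives the state into $\mathcal S$.

\begin{lemma}\label{l:repay}
In a stable instance there are an integer $m$ and $\kappa>0$ such that, from every state in $\mathcal S$, some randomized $m$-slot policy surely ends in $\mathcal S$ and has
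\[
\sum_{t<m}g_{ij}(t)\ge\kappa m\qquad\text{for all }i\ne j\text{ simultaneously}.
\]
\end{lemma}

We call such a policy a \emph{repayment round}. It needs no assumption that each path is sometimes best. Each trip adds $\Delta$ to one path and only the platform knows which, so the platform can create the differences in latency that make its advice valuable. The proof adapts the duality argument used by Hart and Schmeidler \cite{HS} and Nau and McCardle \cite{NM} for the existence of correlated equilibria. That argument gives weak inequalities, and we use congestion to make them strict.

\begin{definition}[Borrow-and-Repay (BAR) mechanism]\label{d:bar}
Given $T$, recommend according to $\pi^*$ in the first $T$ slots. Then recommend myopically for $n_0$ slots, where $n_0$ does not depend on $T$ and suffices to reach $\mathcal S$. After that, run repayment rounds one after another. Disclose nothing except the recommended path.
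\end{definition}

\begin{theorem}\label{t:main}
For every $\rho\in(0,1)$ and every stable instance there are constants $\kappa,\zeta,B,H_0>0$ such that, for each $H\ge H_0$, BAR with $T=\lfloor\zeta H\rfloor$ satisfies
\[
C\le C^*+\frac{B\rho^{T}}{1-\rho}
\qquad\text{and}\qquad
\sum_tw(t)g_{ij}(t)\ge\frac\kappa2
\]
for all $i\ne j$ and all beliefs $w$ of spread at least $H$. Consequently, for every $\varepsilon>0$ there is a long-run obedient mechanism with $\mathrm{PoA}\le1+\varepsilon$, which on each stable instance is obedient for all beliefs of large enough spread.
\end{theorem}

Users may hold different beliefs, and the platform needs only a lower bound on their spread. The proofs also allow each risky path to have its own parameters, with $\alpha_H$ read as the largest coefficient.

By Proposition~\ref{p:lower}, $\varepsilon$ cannot be zero, and on that instance the least possible excess cost is $\rho^{\Theta(H)}$. The required spread depends on the instance and on $\varepsilon$. Some uncertainty about position is necessary: in the instance of Proposition~\ref{p:sid}, a user who knows that he is first takes the risky path under any mechanism.

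Theorem~\ref{t:main} uses the fact that the users' uncertainty extends beyond the planner's effective horizon. It leaves open whether late users are served well, so we now control $\lambda$ too. Following \cite{MV,CCMG}, call a mechanism \emph{ex ante obedient for $w$} if
\[
\sum_tw(t)\sum_{i\ne j}g_{ij}(t)\ge0\qquad\text{for every }j .
\]
This says that following the platform is at least as good as taking any fixed path. For $N=1$ it is the same as obedience.

\begin{theorem}\label{t:long}
For every $\rho\in(0,1)$, every stable memoryless instance and every $\varepsilon>0$, there is a mechanism with
\[
C\le C^*+\varepsilon\qquad\text{and}\qquad\lambda\le2\lambda^*+\varepsilon
\]
that is ex ante obedient, with strict inequalities, for the uniform belief on $\{0,\dots,H-1\}$ for all large $H$. For $N=1$ it is therefore obedient for these beliefs. The factor $2$ cannot be reduced, even for $N=1$ and with no requirement on $C$.
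\end{theorem}

The proof rests on a conservation law. In a memoryless network, the time-averaged latency of a path is proportional to how often it is used, whatever the platform learns. If a near-optimal policy leaves a path so lightly used that it tempts users, we pause the policy at random times and send the users of those slots there. The pauses only help the other paths drain. Enough pauses remove the temptation, and they at most double the cost.

\section{Conclusion}
In the crowdsourced congestion game of Li and Duan, recommendations alone bring the PoA arbitrarily close to one on all stable networks, while stationary mechanisms cannot go below $1+\rho$. On memoryless networks the long-run average cost can be kept within the optimal factor $2$ at the same time. We have not determined the best long-run factor for $r\ne0$, or under full obedience for $N\ge2$. We also make no claim about the time needed to compute $\pi^*$ or the repayment rounds.

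\appendix
\section{Proof of Proposition \ref{p:sid}}
Let $0<q\le1/8$. Take $N=1$, $\Delta=1$ and
\[
\alpha=q,\quad\alpha_L=0,\quad\alpha_H=1/q,\quad q_{LL}=1,\quad q_{HH}=q,\quad p_L=1/3,\quad p_H=2/3,
\]
with $L_0(0)=q$, $L_1(0)=0$ and $x_1(0)=1$. Then $r=q$ and $\bar\alpha=0<\alpha$. A report at most doubles the belief, and $x_1(t+1)=qx_1'(t)$. Hence $x'_1(t)\le(2q)^t$, and $a(x_1'(t))\le4q$ for $t\ge2$.

Consider the routing $0,1,0,1,\dots$. For even $t$ we have $L_0(t+2)=q(qL_0(t)+1)$, so $L_0(t)\le2q$. On the risky path, $L_1(1)=0$ and $L_1(3)\le4q$. For odd $t\ge3$ we have $L_1(t+2)\le4q(4qL_1(t)+1)$, so $L_1(t)\le8q$ for all odd $t$. Therefore $C^*\le8q/(1-\rho)$.

Now suppose that user $0$ takes path $1$, so that $L_1(1)=1$. If user $1$ also takes it, he pays $1$. Otherwise $L_0(2)\ge1$ and $L_1(2)=a(q)=1$, so user $2$ pays at least $1$. Thus every policy that starts on path $1$ costs at least $\rho^2$.

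For small $q$ it follows that $\pi^*(0)=0$, so SID discloses $\mathbf L(0)$. Since $L_1(0)<L_0(0)$, user $0$ takes path $1$, as he does under the myopic policy. In both cases $C/C^*\ge\rho^2(1-\rho)/(8q)$, which is unbounded as $q\to0$. \qed

\section{Proof of Proposition \ref{p:lower}}
Fix $0<\sigma\le1/16$. Put $G=\lceil40/\sigma^2\rceil$, $z=1-\sigma/8$ and $b=1+4\sigma$. Choose $\bar\alpha\in(0,1)$ with $\bar\alpha^G\ge z$, and then choose $\alpha_H\ge2$ sufficiently large. Take $N=1$, $\Delta=1$ and
\[
\alpha=\sigma/8,\quad\alpha_L=0,\quad q_{HH}=1-q_{LL}=\bar x=\bar\alpha/\alpha_H,\quad p_L=0,\quad p_H=1-\sigma,
\]
with $L_0(0)=1$, $L_1(0)=1+\sigma$ and $x_1(0)=\bar x$. Then $L_0(t)\le1+\sigma/4$ always, and all latencies are positive.

When path $1$ is unused, its multiplier in \eqref{e:dyn} is $\bar\alpha$. When it is used, a hazard is reported with probability at most $1/\alpha_H$, and the multiplier is then $\alpha_H$. Without a hazard the multiplier is
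\[
\frac{\bar\alpha\sigma}{1-\bar x(1-\sigma)}\in[z\sigma,\,2\sigma].
\]

\subsection{Obedience Keeps Users on the Safe Path}
Let $H\ge\max\{G,1/(\sigma(1-\rho))\}$ and suppose that
\begin{equation}\label{e:weak}
\sum_{t<H}g_{10}(t)\ge-\sigma^2H/5 .
\end{equation}
This holds under obedience for the uniform belief on $\{0,\dots,H-1\}$. Under long-run obedience it holds for all large $H$.

Call a trip on path $1$ at time $t$ \emph{regular} if it has two predecessors on that path, the latest ones being at times $t_2<t_1<t$ with $t_1-t_2\le G$ and $t-t_1\le G$. For such a trip $L_1(t_1)\ge z$, so
\[
L_1(t)\ge z(1+\sigma z^2)\ge1+3\sigma/4,\qquad L_0(t)-L_1(t)\le-\sigma/2 .
\]
The first $H$ slots contain at most $H/G$ gaps longer than $G$. So at most $2+2H/G\le4H/G$ of their trips on path $1$ are irregular, and each of these has $L_0-L_1\le2-\sigma/2$. If $n$ counts the trips on path $1$ in these slots, then
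\[
\sum_{t<H}g_{10}(t)\le-\frac\sigma2\,\E n+\frac{8H}G\le-\frac\sigma2\,\E n+\frac{\sigma^2H}5 .
\]
With \eqref{e:weak} this gives $\E n\le\sigma H$.

Let $v(t)$ be the probability that neither user $t$ nor his predecessor, if any, takes path $1$. Such a user pays at least $1$, so
\begin{equation}\label{e:avg}
\sum_{t<H}c(t)\ge\sum_{t<H}v(t)\ge(1-2\sigma)H .
\end{equation}
Since $c(t)\ge v(t)$ and $v(t)\le1$, we also get
\begin{equation}\label{e:cont}
(1-\rho)\sum_{t<H}C_t\ge\sum_{t<H}(1-\rho^{t+1})v(t)\ge(1-3\sigma)H .
\end{equation}

\subsection{The Risky Path Is Rarely Slow}
We have $2\sigma+1/b\le1-\sigma\le\bar\alpha$. Hence, under any policy,
\begin{equation}\label{e:step}
L_1(t+1)\le
\begin{cases}
2\alpha_H\max\{L_1(t),b\}&\text{if a hazard is reported in slot }t,\\
\bar\alpha\max\{L_1(t),b\}&\text{otherwise.}
\end{cases}
\end{equation}
Let $\Psi(t)=\ln\max\{1,L_1(t)/(\bar\alpha b)\}\ge0$. Then $\Psi(0)=0$, and \eqref{e:step} gives
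\[
\Psi(t+1)\le\Psi(t)-\ln(1/\bar\alpha)\,\one\{L_1(t)>b\}+\ln(2\alpha_H/\bar\alpha)\,\one\{\text{hazard in slot }t\}.
\]
Sum this and take expectations. For large $\alpha_H$, every policy and every $H$ satisfy
\begin{equation}\label{e:rare}
\sum_{t<H}\Pr(L_1(t)>b)\le\frac{\ln(2\alpha_H/\bar\alpha)}{\alpha_H\ln(1/\bar\alpha)}\,H\le\sigma H .
\end{equation}

\subsection{Comparison with the Optimum}
Consider the policy that takes path $1$ in even slots whenever $L_1\le b$, and takes path $0$ otherwise. Every trip costs at most $b$. A trip just after one on path $1$ costs at most $\alpha(1+\sigma/4)\le\sigma/4$. By \eqref{e:rare},
\[
\lambda^*\le b/2+\sigma/8+\sigma b\le1/2+4\sigma .
\]
Together with \eqref{e:avg}, this proves (b) for small $\sigma$.

Now start the same policy at any reachable state $s$ with $L_1\le b$. By \eqref{e:step} it alternates until the first hazard, which occurs within $k$ slots with probability at most $k/\alpha_H$. For large $\alpha_H$ we obtain
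\begin{equation}\label{e:opt}
(1-\rho)C^*(s)\le\frac b{1+\rho}+\frac\sigma4+\frac{b\rho}{\alpha_H(1-\rho)}\le\frac1{1+\rho}+5\sigma .
\end{equation}
At every other reachable state $(1-\rho)C^*(s)\le2$. Applying \eqref{e:rare} to the mechanism gives
\[
(1-\rho)\sum_{t<H}\E C^*(s(t))\le\Big(\frac1{1+\rho}+7\sigma\Big)H .
\]
Dividing \eqref{e:cont} by this inequality proves (a) for small $\sigma$. Subtracting instead yields some $t<H$ with
\[
C_t-\E C^*(s(t))\ge d:=\frac1{1-\rho}\Big(\frac\rho{1+\rho}-10\sigma\Big),
\]
and $d>0$ for small $\sigma$. Switching to $\pi^*$ at this $t$ lowers the social cost by at least $d\rho^t$. Hence $C\ge C^*+d\rho^H$, which proves (c) and the last assertion. \qed

\section{Proof of Proposition \ref{p:boundary}}
Take the preceding instance with $\bar\alpha=1$. When path $1$ is unused, $L_1$ does not change. When it is used, $L_1(t+1)\ge1+\sigma L_1(t)$. So $L_1(t)\ge1+\sigma>L_0(t)$ after every history. Every selfish user therefore takes path $0$, and $(1-\rho)C\ge1$.

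The derivations of \eqref{e:step} and \eqref{e:opt} remain valid for $\bar\alpha=1$, and $L_1(0)\le b$. Thus $(1-\rho)C^*\le1/(1+\rho)+5\sigma$. Taking $\sigma$ small completes the proof. \qed

\section{Proof of Lemma \ref{l:clear}}
Choose $\beta$ with $\max\{\alpha,\bar\alpha\}<\beta<1$. After $k$ slots without a report on path $i$, we have $|x_i-\bar x|\le|r|^k$. So there is $k_0$, independent of the starting belief, such that all multipliers of an unused path after the first $k_0$ are at most $\beta$. The first $k_0$ are at most $\alpha_H$. This gives the first claim with $K=(\alpha_H/\beta)^{k_0}$.

For the second claim, suppose that the path is used in the given slots. Its latency just after the last use is at most $\alpha_HV+\Delta$, and we apply the first claim from there. \qed

\section{Proof of Lemma \ref{l:repay}}
Let $\mu=(\mu_{ij})_{i\ne j}$ be a probability vector on ordered pairs of paths. Say that taking path $i$ at latencies $\mathbf L$ \emph{scores}
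\[
\Gamma_i(\mathbf L)=\sum_{j\ne i}\mu_{ij}(L_j-L_i).
\]
The expected total score of a policy is $\sum_{i\ne j}\mu_{ij}\sum_tg_{ij}(t)$. A myopic choice has a nonnegative score for every $\mu$.

\subsection{A Positive Score for Each Weight Vector}
We claim that there are $n(\mu)$ and $\gamma(\mu)>0$ such that, from every state in $\mathcal S$, some $n(\mu)$-slot policy has expected score at least $\gamma(\mu)$. Draw an arc $i\to j$ whenever $\mu_{ij}>0$.

\emph{Case 1: some path $k$ has no outgoing arc.} Then $\Gamma_k\equiv0$. Choose an arc $i\to j$, so that $i\ne k$. Send $n$ users to $k$, then one to $j$, and then one to $i$. Put $\eta=K\beta^nM$.

The first $n$ slots score $0$. The next slot scores $0$ if $j=k$. Otherwise $L_j\le\eta$ there by Lemma~\ref{l:clear}, so it scores at least $-\eta$. In the last slot $L_i\le\eta$ and $L_j\ge\Delta$, so it scores at least $\mu_{ij}\Delta-\eta$. For large $n$ the total is at least $\mu_{ij}\Delta/2$.

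\emph{Case 2: every path has an outgoing arc.} Let $Z$ be a strongly connected component that no arc leaves. Then $|Z|\ge2$. Put $D(\mathbf L)=\max_{i\in Z}L_i-\min_{i\in Z}L_i$. For $i\in Z$, the score $\Gamma_i$ depends only on the coordinates in $Z$, and $\Gamma_i\ge-D$.

The continuous-time chain on $Z$ with rates $\mu_{ij}$ is irreducible. Its stationary distribution $\nu$ is positive and satisfies $\sum_{i\in Z}\nu_i\Gamma_i(\mathbf L)=0$ for all $\mathbf L$. So if $\max_{i\in Z}\Gamma_i(\mathbf L)\le0$, then all these scores vanish. In that case every out-neighbour of a maximizer of $L_i$ on $Z$ is again a maximizer, and hence $D(\mathbf L)=0$.

Thus $\max_{i\in Z}\Gamma_i$ is positive on the compact set $\{\mathbf L\in\mathbb R^Z:\min_iL_i=0,\ \max_iL_i=1\}$. By translation invariance and homogeneity, there is $\delta\in(0,1]$ with
\begin{equation}\label{e:osc}
\max_{i\in Z}\Gamma_i(\mathbf L)\ge\delta D(\mathbf L)\qquad\text{for all }\mathbf L .
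\end{equation}

We now use two slots. If $D(\mathbf L(0))\ge\delta\Delta/2$, take a maximizer in \eqref{e:osc} and then a myopic path. This scores at least $\delta^2\Delta/2$.

Otherwise, first take a path $i\in Z$ that maximizes $a_i(0)L_i(0)$. This scores at least $-\delta\Delta/2$. For any other $j\in Z$, equation \eqref{e:mean} gives
\[
\E D(\mathbf L(1))\ge\E[L_i(1)-L_j(1)]\ge\Delta .
\]
Taking a maximizer in \eqref{e:osc} in the second slot then scores at least $\delta\Delta$ in expectation. The total is at least $\delta\Delta/2$, and the claim follows.

\subsection{All Pairs at Once}
During $n(\mu)$ slots from $\mathcal S$, latencies are bounded uniformly over states and policies. So the policies built for $\mu$ score at least $\gamma(\mu)/2$ for all weight vectors in a neighbourhood of $\mu$ that does not depend on the state. Finitely many such neighbourhoods cover the simplex. Padding with myopic slots, we obtain a common length $n$ and a common bound $\gamma>0$ that work for all $\mu$ and all states in $\mathcal S$.

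Fix a state in $\mathcal S$. Consider the finite zero-sum game in which the platform picks a deterministic $n$-slot policy, an opponent picks a pair $i\ne j$, and the platform receives $\sum_{t<n}g_{ij}(t)$. Against each mixed strategy $\mu$ the platform can secure $\gamma$. By the minimax theorem, one randomized policy secures $\gamma$ against all pairs.

After these $n$ slots all latencies are at most $\alpha_H^n(M+n\Delta)$. By Lemma~\ref{l:clear} with $V=U$, a fixed number $n'$ of myopic slots returns the state to $\mathcal S$. These slots have $g_{ij}\ge0$. Take $m=n+n'$ and $\kappa=\gamma/m$. \qed

\section{Proof of Theorem \ref{t:main}}
Only countably many states are reachable in an instance, so choosing a repayment round for each of them raises no measurability issue.

\subsection{Social Cost}
The policy $\pi^*$ never pays more than $V=U/(1-\rho)$ in a slot, because that payment is at most $C^*(s(t))$. The myopic policy pays at most $U\le V$. By Lemma~\ref{l:clear}, all latencies before the first repayment round are at most
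\[
M_1=K\max\{\max_iL_i(0),\ \alpha_HV+\Delta\}.
\]
Choose $n_0$ with $K\beta^{n_0}M_1\le M$. Lemma~\ref{l:clear}, applied to the myopic slots, gives $s(T+n_0)\in\mathcal S$, as Definition~\ref{d:bar} requires.

All latencies under BAR are therefore at most $B=\max\{M_1,\alpha_H^m(M+m\Delta)\}$, which does not depend on $T$. The first $T$ slots contribute at most $C^*$ to the social cost. The remaining slots contribute at most $B\rho^T/(1-\rho)$.

\subsection{Obedience}
Fix $i\ne j$ and a finite interval $I$ of slots. All but at most $T+n_0+2m$ slots of $I$ lie in repayment rounds that are contained in $I$. Each such round contributes at least $\kappa m$, by Lemma~\ref{l:repay} applied conditionally on its initial state. Each other slot contributes at least $-B$. Hence
\begin{equation}\label{e:window}
\sum_{t\in I}g_{ij}(t)\ge\kappa|I|-(\kappa+B)(T+n_0+2m).
\end{equation}

Let $w$ be a belief. For $y>0$ the set $\{t:w(t)>y\}$ is finite. Let $k(y)$ be the number of its maximal intervals. Slot $t$ is the right end of one of them exactly when $w(t+1)\le y<w(t)$. So $\int_0^\infty k(y)\,dy=1/H(w)$. Apply \eqref{e:window} to each maximal interval and integrate over $y$, which is allowed because $|g_{ij}|\le B$. This gives
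\[
\sum_tw(t)g_{ij}(t)\ge\kappa-\frac{(\kappa+B)(T+n_0+2m)}{H(w)} .
\]
Put $\zeta=\kappa/(4(\kappa+B))$ and $H_0=(n_0+2m)/\zeta$. If $H(w)\ge H\ge H_0$ and $T=\lfloor\zeta H\rfloor$, the right side is at least $\kappa/2$.

Finally, if $C^*>0$, choose $H$ so large that $B\rho^T/(1-\rho)\le\varepsilon C^*$. If $C^*=0$, follow $\pi^*$ forever. It then recommends only paths of zero latency, so it is obedient for every belief. \qed

\section{Proof of Theorem \ref{t:long}}
Tightness follows from Proposition~\ref{p:lower}(b). For the upper bound, we construct a policy $Q$ for the late slots and then combine it with BAR.

Since $r=0$, all beliefs equal $\bar x$ from slot $1$ on. So we need to run $Q$ only from states with these beliefs, and we restart the clock when it begins. The reports from successive risky trips are then i.i.d., whatever the latencies and the routing.

\subsection{The Conservation Law and a Base Policy}
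Group the paths into two \emph{sides}: the safe side $0$ and the risky side $R$. Put
\[
\bar L_0=L_0,\qquad\bar L_R=\frac1N\sum_{i\ge1}L_i,\qquad(b_0,\Delta_0)=(\alpha,\Delta),\qquad(b_R,\Delta_R)=(\bar\alpha,\Delta/N),
\]
and let $A_J=\Delta_J/(1-b_J)$. Let $u_J(t)$ indicate that user $t$ takes side $J$. By \eqref{e:mean}, every policy satisfies $\E\bar L_J(t+1)=b_J\E\bar L_J(t)+\Delta_J\E u_J(t)$. Therefore
\begin{equation}\label{e:cons}
\E\bar L_J(t)\le\bar L_J(0)+A_J,\qquad
\sum_{t<H}\E\bar L_J(t)=A_J\sum_{t<H}\E u_J(t)+O(1).
\end{equation}

Regard a policy as a rule that maps past reports and private coins to paths. Running the same rule from $\mathbf L(0)$ instead of the empty network $\mathbf L=0$ adds a nonnegative term to each $L_i(t)$. This term is $L_i(0)$ times a product of multipliers, and its mean is $L_i(0)\alpha^t$ or $L_i(0)\bar\alpha^t$. Hence the added expected cost, summed over all slots, lies between $0$ and
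\begin{equation}\label{e:init}
\frac{\sum_iL_i(0)}{1-\max\{\alpha,\bar\alpha\}} .
\end{equation}

Let $\Lambda_n$ be the least expected undiscounted cost of $n$ slots from the empty network. In the original instance, any $n$ consecutive slots after slot $0$ cost at least $\Lambda_n$ under any policy. Thus $\Lambda_n/n\le\lambda^*$.

Let $P$ start from the empty network and repeat an optimal $n$-slot rule in consecutive blocks. Its blocks of decisions are i.i.d., so the frequencies $f_J=\lim_H H^{-1}\sum_{t<H}\E u_J(t)$ exist. By \eqref{e:cons} and \eqref{e:init}, the expected cost on either side in any block exceeds that in the first block by at most a constant independent of $n$. So for large $n$ there are upper bounds $\lambda_0,\lambda_R$ on the long-run costs per slot that $P$ incurs on the two sides, with
\[
\hat\lambda:=\lambda_0+\lambda_R\le\lambda^*+\varepsilon/4 .
\]

We will find a policy $Q$ such that, from any starting latencies,
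\begin{equation}\label{e:goal}
\lambda(Q)\le2\hat\lambda,\qquad
\liminf_{H\to\infty}\frac1H\sum_{t<H}\big(\E L_j(t)-c(t)\big)\ge0\quad\text{for every }j .
\end{equation}
Note that $\E L_j(t)-c(t)=\sum_{i\ne j}g_{ij}(t)$.

Define $W$ by $1/W=1/A_0+1/A_R$. A myopic user pays at most the convex combination $(W/A_0)\bar L_0+(W/A_R)\bar L_R$. By \eqref{e:cons}, the myopic policy has $\lambda\le W$. It therefore satisfies \eqref{e:goal} if $W\le2\hat\lambda$. From now on assume $2\hat\lambda<W$.

It suffices to find a policy $Q$ that, from the empty network, has side frequencies $f_0',f_R'$ and
\begin{equation}\label{e:suff}
\lambda(Q)\le\min\{2\hat\lambda,\ A_0f_0',\ A_Rf_R'\}.
\end{equation}
Indeed, relabel the risky paths by a uniformly random permutation at the start. Then $\E L_j(t)=\E\bar L_R(t)$ for all $j\ge1$, and \eqref{e:cons} gives \eqref{e:goal} from the empty network. The bound \eqref{e:init} extends it to any starting latencies.

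\subsection{Pausing the Base Policy}
If $\hat\lambda\le A_Jf_J$ for both sides, then $P$ satisfies \eqref{e:suff}. Otherwise let $J$ be a side with $A_Jf_J<\hat\lambda$, and let $I$ be the other side. We have $A_Jf_I=A_J-A_Jf_J>W-\hat\lambda>\hat\lambda\ge\lambda_I$. Hence
\[
\theta:=\frac{\lambda_I}{A_Jf_I}\in[0,1).
\]
In each slot, $Q$ tosses an independent coin. With probability $\theta$ the slot is a \emph{pause}, and its user goes to side $J$. Otherwise $Q$ executes the next instruction of $P$. The details depend on $J$.
\begin{itemize}
\item If $J=0$, the actual reports are passed to $P$.
\item If $J=R$, then $P$ receives independently simulated reports, and the actual ones are ignored. Every user sent to side $R$, by a pause or by an instruction, takes a fresh uniformly random risky path.
\end{itemize}
In both cases the sequence $\omega$ of reports and instructions of $P$ has its usual law and is independent of the coins. Let $\tau_k$ be the slot in which instruction $k=0,1,\dots$ is executed. We use three facts.

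(i) A user on side $J$ pays $\bar L_J$ on average, that is, $\E[u_J(t)(L_{\pi(t)}(t)-\bar L_J(t))]=0$. This is immediate from the construction.

(ii) If instruction $k$ uses side $I$, it costs no more than slot $k$ of the unpaused run $\omega$. Indeed, the paths of side $I$ receive the same trips and multipliers in both runs, except that each pause multiplies their latencies by $b_I<1$.

(iii) Given $\omega$ and the coins, the conditional mean of $\bar L_J(\tau_k)$ is at least
\[
F_k=\Delta_J\sum_{h=1}^kb_J^{\,h-1}\,\one\{\text{slot }\tau_k-h\text{ is a pause}\}.
\]
Indeed, this conditioning fixes the sequence of sides, and for $J=R$ it reveals nothing about the actual reports. So in each slot the conditional mean of $\bar L_J$ is multiplied by $b_J$ and increased by $\Delta_Ju_J$.

The numbers of pauses before successive instructions are i.i.d.\ geometric. Reading backwards from $\tau_k$, each of the first $k$ slots is therefore a pause with probability $\theta$. So $\E F_k=\theta A_J(1-b_J^k)$, which tends to $\theta A_J$.

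For the unpaused run, let $\phi_k=\E u_I(k)$ and $e_k=\E[u_I(k)L_{\pi(k)}(k)]$. Let $k_H$ be the number of instructions that $Q$ executes in its first $H$ slots. Both $k_H$ and $F_k$ depend only on the coins, so (i)--(iii) give, under $Q$,
\[
\sum_{t<H}\big(c(t)-\E\bar L_J(t)\big)\le\E\sum_{k<k_H}(e_k-\phi_kF_k).
\]
The summands on the right are uniformly bounded, and $\E|k_H-(1-\theta)H|\le\sqrt H$. Hence the right side is at most
\[
(1-\theta)H\,(\lambda_I-f_I\theta A_J)+o(H)=o(H).
\]

Under $Q$, side $J$ has frequency $f_J'=f_J+\theta f_I$. By \eqref{e:cons},
\[
\lambda(Q)\le A_Jf'_J=A_Jf_J+\lambda_I<2\hat\lambda<W .
\]
This also gives $f_I'=1-f'_J>1-W/A_J=W/A_I$. So $A_If_I'>W>\lambda(Q)$, and \eqref{e:suff} holds.

\subsection{Combining the Two Policies}
Follow $\pi^*$ for $T\ge1$ slots and then toss one private coin. With probability $\eta=\min\{1/2,\varepsilon/(2B)\}$ continue as BAR does. Otherwise run $Q$. Then
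\[
\lambda\le2\hat\lambda+\eta B\le2\lambda^*+\varepsilon .
\]
The latencies at time $T$ are at most $B$. So \eqref{e:window} and \eqref{e:goal} give, for every $j$,
\[
\liminf_{H\to\infty}\frac1H\sum_{t<H}\sum_{i\ne j}g_{ij}(t)\ge\eta\kappa>0,
\]
which is the required obedience. Finally, by \eqref{e:cons}, the expected cost of each slot from $T$ on is bounded by a constant independent of $T$. Hence $C\le C^*+\varepsilon$ for large $T$. \qed

\end{document}
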